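# The Stochastic Complexity of Bilinear Learning Machines and the Slice Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** At the zero true matrix, the learning coefficient of reduced rank regression is symmetric in the numbers of input, hidden and output units. Twice this coefficient is also the border subrank of matrix multiplication. We ask what property of a bilinear map the stochastic complexity measures. Consider any machine that is bilinear in two blocks of parameters, with Gaussian noise, a standard Gaussian prior and the zero true function. We prove that its annealed stochastic complexity equals $\sum_j\log(1+ns_j)$ up to absolute constant factors, in all dimensions and at every sample size $n$. The numbers $s_j$ are determined by the distances from the tensor of the machine to the tensors of low slice rank. The learning coefficient lies between a quarter and a half of the slice rank. Its complex version is an upper bound for the border subrank which never exceeds the geometric rank or the $G$-stable rank, and can be smaller than both.

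## 1 Introduction

Reduced rank regression, $y=BAx+(\text{noise})$, is linear in each of the parameters $A$ and $B$. Two-layer linear networks with shared or missing weights, blind deconvolution and bilinear calibration models have the same property. We call
$$y=f(x;a,b)+(\text{standard Gaussian noise}),\qquad a\in\mathbb R^{d_1},\ b\in\mathbb R^{d_2},$$
a *bilinear learning machine* if $f$ is bilinear in $(a,b)$ and square integrable in the input $x$. In an orthonormal basis $e_1,\dots,e_{d_3}$ of the span of these functions, we have $f=\sum T_{ijk}a_ib_je_k$. Write
$$T(a,b)=\Big(\sum_{i,j}T_{ijk}a_ib_j\Big)_k,\qquad T(a,b,c)=\sum_{i,j,k}T_{ijk}a_ib_jc_k .$$

Assume that the true function is zero. The Kullback distance is then $K(a,b)=\frac12\|T(a,b)\|^2$. With the expectation taken over the standard Gaussian prior, put
$$F_T(n)=-\log E\,e^{-nK(a,b)} .$$
This is the *annealed* stochastic complexity, in which $K$ replaces the empirical Kullback distance. For $T\ne0$, resolution of singularities gives [24]
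$$F_T(n)=\lambda\log n-(m-1)\log\log n+O(1).\tag{1}$$
Since $K$ is homogeneous, every smooth prior with compact support and positive at the origin gives the same $\lambda=\lambda(T)$ and $m$. Thus $-\lambda$ is the largest pole of the zeta function $\int K^z\psi\,dw$ for such a prior $\psi$, and $\lambda$ is the usual learning coefficient.

Aoyagi and Watanabe [2] computed $\lambda$ for reduced rank regression with $M$ inputs, $H$ hidden units and $N$ outputs. They remarked that, at true rank zero, their formula is symmetric in $M,H,N$. If these numbers are ordered as $p\le q\le l$, the formula reads
$$2\lambda=pq-\Big\lfloor \tfrac14\max\{p+q-l,0\}^2\Big\rfloor.\tag{2}$$
The right side had appeared in a different subject. It is the number of independent scalar products that Strassen [21] obtained from one matrix product by degeneration. Kopparty, Moshkovitz and Zuiddam [16] proved in 2020 that this number is optimal.

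This suggests a question: *is the stochastic complexity of a bilinear machine a rank of its tensor, and if so, which rank?*

We show that, up to absolute constants, $F_T(n)$ is the approximate slice rank of $T$, accumulated over all resolutions down to $n^{-1/2}$. This holds at every $n$, with no remainder depending on $T$ or on the dimensions. We also show that $2\lambda$ always bounds the border subrank. Hence (2) already implies that Strassen's construction is optimal.

For products of full matrices, $2\lambda$ is the codimension of the zero set [18], and finer Gaussian asymptotics are given in [23]. For general tensors, the closest earlier results are those of Adiprasito, Kazhdan and Ziegler [1] and of Cohen and Moshkovitz [6]. They show that the slice rank is comparable to the analytic rank [11] over finite fields, and to the codimension of the zero set. These results concern exact zeros and do not control $F_T(n)$ at a finite $n$. Kane [15] gives a structure theorem for poorly anticoncentrated Gaussian polynomials, without matching bounds, and approximate slice ranks are also studied in [25]. We know of no earlier dimension-free two-sided estimate of $F_T(n)$ for general $T$.

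## 2 Ranks of tensors and the $L^2$ estimate

In this section we define the ranks that we use and state our analytic tool. The norm $\|\cdot\|$ of a vector, matrix or tensor is the Euclidean norm of its entries. For linear maps $g=(g_1,g_2,g_3)$, put $(T\circ g)(a,b,c)=T(g_1a,g_2b,g_3c)$.

For a product of subspaces $V=V_1\times V_2\times V_3$, put $\operatorname{codim}V=\sum_i\operatorname{codim}V_i$. The *slice rank* $\mathrm{SR}(T)$ is the least codimension of a $V$ on which $T$ vanishes [22]. Let
$$\delta_r=\min\{\|T|_V\|^2:\operatorname{codim}V\le r\}.$$
The minimum exists by compactness. It is the squared distance from $T$ to the tensors of slice rank at most $r$. It is positive exactly when $r<\rho:=\mathrm{SR}(T)$.

Let $\hat\delta$ be the greatest convex minorant of $\delta_0,\dots,\delta_\rho$. We call the numbers
$$s_j=\hat\delta_{j-1}-\hat\delta_j,\qquad s_1\ge\dots\ge s_\rho>0,$$
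the *slice spectrum* of $T$. For a matrix, the same construction gives the squared singular values. Since $\delta$ and $\hat\delta$ have the same affine minorants,
$$R(t):=\min_r\,(r+t\delta_r)=\sum_{j=1}^{\rho}\min\{1,ts_j\}.\tag{3}$$

With complex subspaces we obtain $\mathrm{SR}_{\mathbb C}$ and $R_{\mathbb C}$ in the same way. For a real tensor,
$$R_{\mathbb C}(t)\le R(t)\le 2R_{\mathbb C}(t).\tag{4}$$
The first inequality follows by complexification. For the second, replace a complex $V_i$ by $V_i\cap\mathbb R^{d_i}$. This at most doubles the codimension and does not increase $\|T|_V\|$.

We use three more invariants of a complex tensor.

- The *border subrank* $\underline Q(T)$ is the largest $r$ such that $\langle r\rangle=\sum_{i\le r}a_ib_ic_i$ is a limit of tensors $T\circ g$.
- The *geometric rank* $\mathrm{GR}(T)$ is the complex codimension of $\{(a,b):T(a,b)=0\}$ [16].
- The *$G$-stable rank* $\mathrm{rk}^G(T)$ is the infimum of $\sum\alpha_i+\sum\beta_j+\sum\gamma_k$ over all bases and all nonnegative weights such that $\alpha_i+\beta_j+\gamma_k\ge1$ whenever $T_{ijk}\neq0$ [9, Theorem 2.4]. We call such weights *admissible*.

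The last two are standard upper bounds for $\underline Q$; see [5].

For a smooth real function $\varphi$ on $\mathbb C^d$, let $\mathcal L\varphi(\xi)=\sum\xi_j\bar\xi_k\,\partial^2\varphi/\partial z_j\partial\bar z_k$ be its Levi form.

**Theorem [Hörmander [13]; see [7, Chapter VIII]]**
*Assume that $\mathcal L\varphi$ is positive definite everywhere. Let $u\in L^2(e^{-\varphi})$ be smooth and orthogonal to all entire functions in $L^2(e^{-\varphi})$. Then*
$$\int|u|^2e^{-\varphi}\le\int\sup_{\xi\ne0}\frac{|\sum_j\bar\xi_j\,\partial u/\partial\bar z_j|^2}{\mathcal L\varphi(\xi)}\;e^{-\varphi}.\tag{5}$$

Our weights satisfy $\varphi(e^{i\theta}z)=\varphi(z)$. Averaging over $\theta$ then shows that the orthogonality holds in two cases: when $u=\bar z_j$, and when $u(e^{i\theta}z)=u(z)$ and $\int ue^{-\varphi}=0$.

## 3 Application to bilinear learning machines

For a real tensor put $L(T)=F_T(1)$, so that $F_T(n)=L(\sqrt n\,T)$. Let $T_a$ be the matrix defined by $T_ab=T(a,b)$. The first lemma is a Gaussian counterpart of the basic properties of the analytic rank [11, 17].

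**Lemma 1** *The following hold for real tensors.*

*(a) $e^{-L(T)}=E\,e^{iT(a,b,c)}=E\det(I+T_a^tT_a)^{-1/2}$, where $a,b,c$ are independent standard Gaussian vectors.*

*(b) $L(S\oplus T)=L(S)+L(T)$ and $L(T)\le\|T\|^2/2$. The function $F_T$ is nondecreasing and concave, and $F_T(0)=0$.*

*(c) If the $g_i$ have operator norm at most one, then $L(T\circ g)\le L(T)$. If they are also invertible, then $L(T)\le L(T\circ g)-\sum_i\log|\det g_i|$.*

*(d) $L(S+T)\le L(\sqrt8\,S)+L(\sqrt8\,T)$.*

*Proof.* Gaussian integration over $c$ or over $b$ gives (a). Part (b) follows from independence, Jensen's inequality and the log-convexity of a Laplace transform.

By (a), $L$ is symmetric in the three arguments of $T$. So in (c) it suffices to let one map $g$ act on $b$. The claims follow from
$$T_agg^tT_a^t\le T_aT_a^t,\qquad I+g^tT_a^tT_ag\ge g^t(I+T_a^tT_a)g .$$
For (d), apply (c) to $\sqrt8S\oplus\sqrt8T$ and the isometries $v\mapsto(v,v)/\sqrt2$. Q.E.D.

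For a complex tensor, let $a,b$ have the densities $\pi^{-d_i}e^{-\|\cdot\|^2}$ on $\mathbb C^{d_i}$, and define
$$\Phi_T(t)=-\log E\,e^{-t\|T(a,b)\|^2},\qquad D_T(t)=t\,\Phi_T'(t).$$
Let $T^\flat$ be the real trilinear form $\operatorname{Re}T(a,b,c)$ on the spaces $\mathbb C^{d_i}=\mathbb R^{2d_i}$. Then
$$\Phi_T(t)=L\big(\sqrt{t/2}\;T^\flat\big),\tag{6}$$
so Lemma 1 applies to $\Phi_T$. Put
$$\kappa(T)=\lambda(T^\flat)=\lim_{t\to\infty}\Phi_T(t)/\log t .$$
This is the log canonical threshold of the ideal generated by the components of $T(a,b)$.

**Main Theorem**

*Let $T\neq0$ be the real tensor of a bilinear learning machine with the zero true function and the standard Gaussian prior.*

*(i) For every $n$, $F_T(n)$ is unchanged when the three arguments of $T$ are permuted.*

*(ii) For every $n>0$,*
$$\frac1{162}\sum_{j}\log(1+ns_j)\;\le\;F_T(n)\;\le\;68\sum_{j}\log(1+ns_j).$$

*(iii) The learning coefficient satisfies*
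$$\max\{\underline Q(T),\ \tfrac12\mathrm{SR}(T)\}\le2\lambda(T)\le\mathrm{SR}(T).$$

*Next let $T\ne0$ be any complex tensor of order three.*

*(iv) $D_T(t)$ is nondecreasing and tends to $\kappa(T)$. For every $t>0$,*
$$\tfrac19R_{\mathbb C}(t)\le D_T(t)\le17R_{\mathbb C}(t).$$

*(v) We have*
$$\max\{\underline Q(T),\ \tfrac12\mathrm{SR}_{\mathbb C}(T)\}\le\kappa(T)\le\min\{\mathrm{GR}(T),\ \mathrm{rk}^G(T)\}.$$

The proof uses five more lemmas. The first one passes from the real machine to the complex one.

**Lemma 2** *For a real tensor $T$, $\ \frac19\Phi_T(n)\le F_T(n)\le2\Phi_T(n)$.*

*Proof.* The restriction of $T^\flat$ to real vectors is $T$. Hence $F_T(n)\le\Phi_T(2n)\le2\Phi_T(n)$ by (6) and Lemma 1.

Let $\omega=e^{2\pi i/3}$. Complex numbers $u,v,w$ satisfy
$$\sum_{l=0}^2(\operatorname{Re}\omega^lu)^2=\tfrac32|u|^2,\qquad\sum_{l=0}^2\operatorname{Re}(\omega^lu)\operatorname{Re}(\omega^lv)\operatorname{Re}(\omega^lw)=\tfrac34\operatorname{Re}(uvw).$$
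So the maps $g_i(v)=\sqrt{2/3}\,(\operatorname{Re}\omega^lv)_{l=0,1,2}$ are isometries, and $T^\flat=\sqrt6\,(T\oplus T\oplus T)\circ g$. Therefore $\Phi_T(n)\le3F_T(3n)\le9F_T(n)$. Q.E.D.

**Lemma 3** *For a real tensor, $\lambda(T\circ g)\le\lambda(T)$ for all real linear maps $g$. If admissible weights in some bases have total $W$, then $2\lambda(T)\le W$. For complex tensors, maps and bases, the same statements hold with $\kappa$ in place of $2\lambda$. In particular, $2\lambda\le\mathrm{SR}$ and $\kappa\le\mathrm{rk}^G\le\mathrm{SR}_{\mathbb C}$.*

*Proof.* Multiplying $T$ by a nonzero constant does not change $\lambda$, so the first claim follows from Lemma 1(c). Thus $\lambda$ is invariant under changes of bases, and we may take the given bases to be orthonormal.

For $n\geq 1$, let $g_1,g_2,g_3$ be diagonal with entries $n^{-\alpha_i/2}$, $n^{-\beta_j/2}$, $n^{-\gamma_k/2}$. Then $n\|T\circ g\|^2\le\|T\|^2$, and Lemma 1 gives
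$$F_T(n)\le\tfrac12\|T\|^2+\tfrac12W\log n .$$
In the complex case apply this to $T^\flat$, where each weight occurs twice. Finally, a product $V$ with $T|_V=0$ gives admissible weights equal to $0$ on $V_i$ and $1$ on $V_i^\perp$. Q.E.D.

The next lemma is a case of Berndtsson's complex Prékopa theorem [3]. We include the short proof.

**Lemma 4** *$D_T$ is nondecreasing, and $\sup_tD_T(t)=\kappa(T)$.*

*Proof.* Put $z=(a,b)$, $h(z)=\sqrt t\,T(a,b)$ and $\varphi=\|z\|^2+\|h\|^2$. Let $\langle\cdot\rangle$ be the mean with weight $e^{-\varphi}$. Differentiation gives
$$D_T=\langle\|h\|^2\rangle,\qquad tD_T'=D_T-\langle u^2\rangle,\qquad\text{where } u=\|h\|^2-D_T .$$
Here $\mathcal L\varphi(\xi)=\|\xi\|^2+\|dh(\xi)\|^2$ and $|\sum\bar\xi_j\partial u/\partial\bar z_j|\le\|h\|\,\|dh(\xi)\|$. So (5) gives $\langle u^2\rangle\le D_T$, that is, $D_T'\ge0$. Since $D_T=d\Phi_T/d\log t$, its limit is $\kappa(T)$. Q.E.D.

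For a real or complex tensor and a point $a$, define a quadratic or Hermitian form in $\xi$ by
$$G_{a,t}(\xi)=t\,\big\|(I+tT_aT_a^*)^{-1/2}\,T_\xi\,(I+tT_a^*T_a)^{-1/2}\big\|^2 .$$
This form measures how far $T_\xi$ is from the tangent space to the matrices of low rank at $T_a$. The exact tangent space was used to construct slice decompositions in [6].

**Lemma 5** *Suppose that $tT_a^*T_a$ has exactly $k$ eigenvalues greater than one. Then there are subspaces $V_2,V_3$, each of codimension $k$, such that for every $\xi$,*
$$t\,\|T(\xi,\cdot,\cdot)|_{V_2\times V_3}\|^2\le4G_{a,t}(\xi).$$

*Proof.* Let $P_2$ and $P_3$ be the spectral projections of $tT_a^*T_a$ and $tT_aT_a^*$ for the interval $[0,1]$. Let $V_2$ be the range of $P_2$, and $V_3$ the complex conjugate of the range of $P_3$. The left side equals $t\|P_3T_\xi P_2\|^2$. Both $P_3(I+tT_aT_a^*)^{1/2}$ and $(I+tT_a^*T_a)^{1/2}P_2$ have operator norm at most $\sqrt2$. Q.E.D.

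**Lemma 6** *Let the components of $\Gamma:\mathbb R^d\to[-1,1]^e$ be quotients of polynomials of degree at most $k$, whose denominators have no real zeros. For a standard Gaussian $a$,*
$$E\det(I+d\Gamma_a^t\,d\Gamma_a)^{1/2}\le C(d,e,k).$$

*Proof.* By the Cauchy–Binet formula, the integrand is at most the sum of the absolute values of the $d\times d$ minors of the Jacobian matrix of $a\mapsto(a,\Gamma(a))$. On a unit cube, each minor is the Jacobian of a map into a box of volume at most $2^d$. By Bézout's theorem, each value has at most $(k+1)^d$ preimages at which this Jacobian is nonzero. The area formula bounds the integral of its absolute value over the cube by $2^d(k+1)^d$. Summing over the cubes of the integer lattice with the Gaussian weight proves the lemma. Q.E.D.

**Proof of Main Theorem.**

Part (i) is contained in Lemma 1(a). The first sentence of (iv) is Lemma 4. In the inequalities of (iv) we may take $t=1$, after replacing $T$ by $\sqrt t\,T$.

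*The lower bound in (iv).* Put $\chi(a)=\log\det(I+T_a^*T_a)$ and $\varphi(a)=\|a\|^2+\chi(a)$. Let $\langle\cdot\rangle$ be the mean on $\mathbb C^{d_1}$ with weight $e^{-\varphi}$. Integrating over $b$ and then rescaling $a$, we get
$$e^{-\Phi_T(t)}=\pi^{-d_1}\int e^{-\|a\|^2-\chi(\sqrt t\,a)}da=(\pi t)^{-d_1}\int e^{-\|a\|^2/t-\chi(a)}da .$$
Differentiating both expressions at $t=1$ gives
$$D_T(1)=\langle\tau\rangle=d_1-\langle\|a\|^2\rangle,\qquad\tau(a)=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2},\tag{7}$$
where the $\sigma_i$ are the singular values of $T_a$.

With $Y=I+T_a^*T_a$, we have
$$\mathcal L\chi(\xi)=\operatorname{Tr}\big(Y^{-1}T_\xi^*(I-T_aY^{-1}T_a^*)T_\xi\big)=G_{a,1}(\xi),$$
because $I-T_aY^{-1}T_a^*=(I+T_aT_a^*)^{-1}$. Let $\mu_1,\dots,\mu_{d_1}$ be the eigenvalues of $G_{a,1}$, and put $\eta(a)=\sum_j\mu_j/(1+\mu_j)$. Apply (5) to $u=\bar a_j$ and sum over $j$. The result is
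$$\langle\|a\|^2\rangle\le\Big\langle\sum_j\frac1{1+\mu_j}\Big\rangle=d_1-\langle\eta\rangle .$$
By (7),
$$\langle\eta\rangle\le D_T(1).\tag{8}$$

Now fix $a$. Take $V_2,V_3$ from Lemma 5; each has codimension at most $2\tau(a)$. Let $V_1$ be spanned by the eigenvectors of $G_{a,1}$ with $\mu_j\le1/4$. Then
$$R_{\mathbb C}(1)\le\operatorname{codim}V+\|T|_V\|^2\le4\tau(a)+\sum_j\min\{1,4\mu_j\}\le4\tau(a)+5\eta(a).$$
Taking the mean and using (7) and (8), we obtain $R_{\mathbb C}(1)\le9D_T(1)$.

*The upper bound in (iv).* Choose $S$ with $\mathrm{SR}_{\mathbb C}(S)\le r$ and $\|T-S\|^2=\delta$, where $r+\delta=R_{\mathbb C}(1)$. Lemma 1(d) and Jensen's inequality $\Phi_{T-S}(t)\le t\delta$ give
$$\Phi_T(1)\le\Phi_S(8)+8\delta,\qquad\Phi_S(1/16)\le\Phi_T(1/2)+\delta/2 .$$
Lemmas 3 and 4 give $D_S(t)\le r$ for all $t$, so $\Phi_S(8)-\Phi_S(1/16)\le r\log128$. By concavity,
$$D_T(1)\le2\big(\Phi_T(1)-\Phi_T(1/2)\big)\le2r\log128+17\delta\le17R_{\mathbb C}(1).$$

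*Proof of (ii).* Put $\Lambda(n)=\sum_j\log(1+ns_j)$. From (3) and $\frac{v}{1+v}\le\min\{1,v\}\le\frac{2v}{1+v}$ we get
$$\Lambda(n)\le\int_0^nR(t)\frac{dt}t\le2\Lambda(n).\tag{9}$$
Since $\Phi_T(n)=\int_0^nD_T(t)\,dt/t$, part (iv) and (4) give $\Lambda(n)/18\le\Phi_T(n)\le34\Lambda(n)$. Lemma 2 now gives (ii).

*The bound $\lambda\ge\mathrm{SR}/4$.* Let $T$ be real, with slice rank $\rho$. Fix an integer $J\geq 1$. For $n>1$, put $t_l=n^{l/J}$ for $l=1,\dots,J$. Constants $C$ below may depend on $T$ and $J$, but not on $n$ or $a$.

Let $\Pi_l(a)$ be the orthogonal projection onto the graph of $X=\sqrt{t_l}\,T_a$. The graph and its orthogonal complement have the orthonormal frames
$$U=\begin{pmatrix}I\\X\end{pmatrix}(I+X^tX)^{-1/2},\qquad U_\perp=\begin{pmatrix}-X^t\\I\end{pmatrix}(I+XX^t)^{-1/2}.$$
Differentiating $\Pi_l\binom IX=\binom IX$ gives
$$U_\perp^t\,d\Pi_l\,U=(I+XX^t)^{-1/2}\,dX\,(I+X^tX)^{-1/2}.$$
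Put $\Gamma=(\Pi_1,\dots,\Pi_J)$ and $Q_a=d\Gamma_a^t\,d\Gamma_a$. It follows that $Q_a\ge G_{a,t_l}$ for every $l$. The entries of $\Gamma$ are rational functions bounded by one, with positive denominators and degrees independent of $n$. Hence Lemma 6 gives
$$E\det(I+Q_a)^{1/2}\le C.\tag{10}$$

Put $\varepsilon=\delta_{\rho-1}/(8d_1)>0$. Let $p_l$ be the number of eigenvalues of $Q_a$ greater than $\varepsilon t_l$. Let $k_l$ be the number of eigenvalues of $T_a^tT_a$ greater than $1/t_l$. Let $V_1$ be spanned by the remaining eigenvectors of $Q_a$, and take $V_2,V_3$ from Lemma 5 with $t=t_l$. Then $\|T|_V\|^2\le4d_1\varepsilon<\delta_{\rho-1}$, and so
$$p_l+2k_l\ge\rho\qquad(1\le l\le J).\tag{11}$$

If an eigenvalue $q$ of $Q_a$ is counted for $\nu\ge1$ values of $l$, then $q>\varepsilon n^{\nu/J}$. If an eigenvalue $\sigma^2$ of $T_a^tT_a$ is counted for $\nu\geq 1$ values of $l$, then $n\sigma^2>n^{(\nu-1)/J}$. Multiplying (11) by $(\log n)/J$ and summing over $l$, we therefore get
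$$\rho\log n\le\log\det(I+Q_a)+2\log\det(I+nT_a^tT_a)+\frac{2d_2}J\log n+C .$$
By Lemma 1(a) and (10),
$$e^{-F_T(n)}\le Cn^{-\rho/4+d_2/(2J)}\,E\det(I+Q_a)^{1/4}\le Cn^{-\rho/4+d_2/(2J)} .$$
Since $J$ is arbitrary, $\lambda\ge\rho/4$.

*Proof of (v).* The complexification of $T^\flat$ is isomorphic to $T\oplus\bar T$. The slice rank is additive under direct sums [10], so $\mathrm{SR}(T^\flat)\ge2\,\mathrm{SR}_{\mathbb C}(T)$. The bound just proved gives $\kappa(T)=\lambda(T^\flat)\ge\mathrm{SR}_{\mathbb C}(T)/2$.

Each $D_T(t)$ is continuous in $T$. By Lemma 4, $\kappa$ is therefore lower semicontinuous, as is also known from [8]. Together with Lemma 3, this shows that $\kappa(S)\le\kappa(T)$ for every limit $S$ of tensors $T\circ g$. For scalars, $Ee^{-t|ab|^2}=E(1+t|a|^2)^{-1}\sim(\log t)/t$, so $\kappa(\langle r\rangle)=r$. Hence $\underline Q(T)\le\kappa(T)$.

The bound $\kappa\le\mathrm{rk}^G$ is in Lemma 3. Next take a bounded smooth piece of the zero set of $T(a,b)$, of complex codimension $\mathrm{GR}(T)$. Its neighborhood of radius $t^{-1/2}$ has volume at least $ct^{-\mathrm{GR}(T)}$, and $t\|T(a,b)\|^2$ is bounded there. Hence $\kappa\le\mathrm{GR}$.

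*Proof of (iii).* By Lemma 3 and the bounds above, only the known inequality $\kappa(T)\le2\lambda(T)$ for real $T$ remains [20]. We recall its proof. Principalize over $\mathbb R$ the ideal generated by the components of $T(a,b)$ [12]. Near each real point of the resolution, this ideal is generated by a monomial $\prod u_j^{k_j}$, and the Jacobian is a unit times $\prod u_j^{h_j}$. At some such point, $2\lambda=(h_j+1)/k_j$ for some $j$. Integrating over a complex neighborhood of the same point gives $\kappa\le(h_j+1)/k_j$. Q.E.D.

The slice spectrum is defined by nonconvex minimization. Nevertheless, (ii) can be evaluated by an alternating scaling procedure of the kind used in [4].

**Corollary** *Under the assumptions of (ii), $F_T(n)$ can be computed up to an absolute constant factor with a number of arithmetic operations polynomial in $d_1,d_2,d_3$ and $\log(2+n\|T\|^2)$.*

*Proof.* We first approximate $R(t)$. For positive definite matrices $P=(P_1,P_2,P_3)$, put $S=\sqrt t\,T\circ P^{1/2}$. For each $i$ we can write $\|S\|^2=\operatorname{Tr}P_iG_i$, where $G_i\ge0$ is bilinear in the other two matrices. Consider
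$$\Psi(P)=\|S\|^2+\sum_i(\operatorname{Tr}P_i-d_i-\log\det P_i)\ \ge0 .$$
Start with $P_2=I$, $P_3=I$ and $P_1=(I+G_1)^{-1}$. Then $\Psi\le d_1\log(1+t\|T\|^2)$.

As long as $\frac12P_i^{-1}\le I+G_i\le2P_i^{-1}$ fails for some $i$, replace $P_i$ by $(I+G_i)^{-1}$. This lowers $\Psi$ by $\sum(v-1-\log v)$, summed over the eigenvalues $v$ of $B_i=P_i^{1/2}(I+G_i)P_i^{1/2}$. Some $v$ lies outside $[\frac12,2]$, so the decrease exceeds $1/10$. The procedure therefore stops within $10d_1\log(1+t\|T\|^2)$ steps.

At the end, $P_i\le I$, and the $i$-th flattening of $S$ has the Gram matrix $B_i-P_i\le2I$. For each $r$, the tensor $S$ is within squared distance $t\delta_r$ of a tensor of slice rank at most $r$. Removing one slice lowers the squared norm by at most $2$. Hence $\|S\|^2\le2r+t\delta_r$, and so $\|S\|^2\le2R(t)$.

Conversely, let $V_i$ be spanned by the eigenvectors of $P_i$ with eigenvalue at least $1/4$. On $V_i^\perp$ we have $B_i-P_i\ge\frac14I$, so $\operatorname{codim}V_i\le4\|S\|^2$. Also $t\|T|_V\|^2\le64\|S\|^2$. Thus $R(t)\le76\|S\|^2$.

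By (ii), (9) and $R(t)\le R(2t)\le2R(t)$, the quantity $F_T(n)$ is comparable to $\sum_{k\ge0}R(2^{-k}n)$. When $t\|T\|^2\le1$ we have $R(t)=t\|T\|^2$, so only $O(\log(2+n\|T\|^2))$ terms need the procedure. Q.E.D.

## 4 Discussion and Conclusion

A linear regression whose Fisher information has the eigenvalues $s_j$ has the annealed stochastic complexity $\frac12\sum_j\log(1+ns_j)$. Main Theorem says that a bilinear machine at the zero function obeys the same law up to absolute constants, although its Fisher information at the origin vanishes. The slice spectrum takes the place of the eigenvalues. By Lemma 1(a), this is also a two-sided estimate for the logarithm of the characteristic function of an arbitrary Gaussian trilinear form. We draw three consequences.

First, consider reduced rank regression with white inputs. Its tensor is $\operatorname{Tr}(CBA)$. Cyclic shifts and transposition of this trace realize all permutations of $M,H,N$. So the symmetry remarked in [2] is an instance of (i), and it holds at every $n$. Related symmetries are known for Gaussian matrix products [14] and for $p$-adic kernel counts [19].

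The three flattenings of this tensor have the Gram matrices $NI$, $MI$ and $HI$. In the notation of (2), it follows that $\delta_r=(pq-r)l$ for $r\le pq$. Thus $F_T(n)$ is comparable to $pq\log(1+nl)$, uniformly in all four variables. Moreover, (iii) and (2) give exactly the upper bound on the border subrank proved in [16].

Second, (v) improves both standard bounds on the border subrank. Consider the tensor
$$Z=\sum_{i,j=1}^2\big(a_{ij}b_ic_j+b_{ij}c_ia_j+c_{ij}a_ib_j\big),$$
in which each argument has six coordinates. Keeping only $a_{12},b_{12},c_{12}$ among the variables with two indices gives $\langle3\rangle$. The weight $1/2$ on the variables with one index, and $0$ on the others, is admissible. Hence
$$\underline Q(Z)=\kappa(Z)=2\lambda(Z)=\mathrm{rk}^G(Z)=3 .$$
The zero set is given by $a_ib_j=0$ and $\sum_ia_{ik}b_i+\sum_jb_{kj}a_j=0$. If exactly one of $(a_1,a_2)$ and $(b_1,b_2)$ vanishes, the last two equations are independent, so the codimension is $4$. Thus the equality between $2\lambda$ and the codimension, which holds for matrix products [18], fails for general bilinear machines.

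The $2\times2$ matrix product has $\underline Q=\mathrm{GR}=3$ [16, 21] and $\mathrm{rk}^G=4$ [9, Theorem 5.2]. The invariants $\kappa$, $\mathrm{GR}$ and $\mathrm{rk}^G$ are additive, the last by [9, Proposition 3.8]. So the direct sum of this product and $Z$ has
$$\underline Q=\kappa=6,\qquad\mathrm{GR}=\mathrm{rk}^G=7 .$$
Similarly, the inequality $\mathrm{SR}_{\mathbb C}\le2\kappa$ strengthens the inequality $\mathrm{SR}_{\mathbb C}\le2\,\mathrm{GR}$ of [6].

Third, the lower bounds in (ii) and (iii) hold for every true parameter $(a_0,b_0)$. With $v=T(a_0,b_0)$,
$$E\,e^{-n\|T(a,b)-v\|^2/2}=E_c\Big[e^{-i\sqrt n\,v\cdot c}\,E_{a,b}\,e^{i\sqrt n\,T(a,b,c)}\Big]\le e^{-F_T(n)},$$
because the inner expectation is positive. No true function in the model can therefore bring the learning coefficient below $\mathrm{SR}(T)/4$.

We have not optimized the constants in (ii) and (iv), and we do not know whether the factor $1/2$ in (iii) is the best possible. The estimate at finite $n$ concerns the annealed stochastic complexity. For the stochastic complexity averaged over training samples, our conclusions are only the asymptotic ones on $\lambda$. For machines with three or more blocks of parameters, the natural candidate is the same formula with the partition rank in place of the slice rank, and this remains open.
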